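# The Price of Robustness in Demand Learning under Convex Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who posts one price per period and learns a stationary demand curve from purchase decisions, while keeping the guarantee of distributionally robust pricing. Under every curve in an ambiguity set and every customer arrival pattern, expected revenue per customer must be at least the static max-min value less a tolerance $\beta>0$. For every closed convex ambiguity set, we show that the smallest achievable regret over $T$ periods is governed by one quantity: the time needed to detect a better demand curve using prices that respect the guarantee. When the number of customers per period is bounded, this characterization is tight up to a factor of order $\log^3(2T/\beta)$ and an additive term of order $\sqrt T$. These gaps depend on neither the number of prices nor the dimension of the set. We evaluate the characterization for standard balls around a linear demand curve, each of which has optimal regret $T^{2/3}$, up to logarithms, without the guarantee. With $\beta=1/T$, the rate is $T^{2/3}$ for a $\chi^2$ ball, $T^{3/4}$ for a Wasserstein ball, $T^{1-1/(2k+2)}$ for an $L^k$ ball, and $T$ for a Kolmogorov ball. If only a lower bound on the mean valuation is known, the max-min value can be kept exactly at the rate $T^{2/3}$.

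*Key words*: dynamic pricing, demand learning, distributionally robust optimization, safe exploration, minimax regret

## 1. Introduction

We consider a firm that sells a product over a finite season and knows only that its demand curve belongs to an ambiguity set. Robust pricing offers this firm a guarantee: a price, possibly randomized, that earns the max-min value $V$ or more under every curve in the set. Demand learning offers revenue that approaches what the firm would earn if it knew the curve. The first approach ignores sales data. The second relies on experiments that can push revenue below $V$.

Chen et al. (2020) seek both benefits. In their model, prices change on fixed dates and the number of arrivals between dates is unknown, so one poor price can spoil a season. Their adaptively-robust-learning (ARL) policy posts the max-min price for an ambiguity set that shrinks with the data. Its regret bound assumes finitely many models and that every price separates the true model from the others. Exploration is then free. When it is not free, it remains unclear whether a firm can move from robust pricing to learning without passing through a period in which it is not robust.

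This paper determines how fast a firm can learn while keeping its guarantee. We require expected revenue per customer of at least $V-\beta$ under every curve in the set and every arrival pattern. Since any period may carry most of the traffic, this amounts to a revenue floor in each period.

The answer depends on the shape of the ambiguity set, as Table 1 shows. Sets that have the same regret rate without the guarantee can have very different rates with it. A demand curve that hides a good price outside the support of the robust price may have to spend part of the ambiguity budget to do so. It then earns slightly more than $V$ at the robust prices, and the firm can detect this surplus without taking any risk. The size of the surplus sets the speed of learning.

**Table 1.** Optimal regret, up to logarithmic factors, with prices in $[0,1]$ and one customer per period. The balls have a fixed radius and are centered at the demand curve $1-p$.

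| Ambiguity set | No guarantee | $\beta=1/T$ | $\beta=0$ |
|---|---|---|---|
| Lower bound on the mean | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| $\chi^2$ ball | $T^{2/3}$ | $T^{2/3}$ | $T$ |
| Wasserstein ball | $T^{2/3}$ | $T^{3/4}$ | $T$ |
| $L^k$ ball, $1\le k<\infty$ | $T^{2/3}$ | $T^{1-1/(2k+2)}$ | $T$ |
| Kolmogorov ball | $T^{2/3}$ | $T$ | $T$ |

### 1.1. Contributions

1. We characterize the regret of robust learning for every closed convex set of demand curves (Theorem 1). The lower bound and the revenue guarantee hold for all arrival patterns. The upper bound matches the lower bound, up to logarithms and an additive square-root term, when period volumes are bounded. No separation, smoothness or finite-dimensionality is assumed.

2. We construct a rising-floor learning (RFL) policy that attains the upper bound. Like ARL, it maintains a data-driven ambiguity set. It uses the worst-case revenue over this set to define a constraint, and explores subject to that constraint. We do not claim that it can be computed efficiently.

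3. For $\chi^2$, Wasserstein and Kolmogorov balls around linear demand, we derive the entire trade-off between tolerance and regret, up to logarithms. For $L^k$ balls we derive the rate when $\beta\le 1/T$ (Theorem 2). Zero tolerance forces linear regret for all these balls, but not for a mean constraint (Theorem 3).

### 1.2. Novelty and Related Literature

Our starting point is Chen et al. (2020). A later version, *Adaptive Risk Mitigation in Demand Learning*, drops the separation assumption by allowing only prices that discriminate among the surviving models. That restriction can exclude the max-min price. The unconstrained rate $T^{2/3}$ for general demand goes back to Kleinberg and Leighton (2003).

Static robust pricing is well understood (Bergemann and Schlag 2011). The robust price distributions that we use for mean and Wasserstein ambiguity are known (Carrasco et al. 2018, Li et al. 2019). Iancu and Trichakis (2014) propose choosing among robustly optimal solutions by their performance away from the worst case, and we pursue this idea for learning policies. Feng (2026) trades off two worst-case regrets for a single price chosen from a sample of valuations, a setting without exploration.

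The closest online results concern learning against a baseline. With full feedback, constant loss to a baseline is compatible with low regret (Even-Dar et al. 2008). With bandit feedback, protecting a deterministic baseline is costly (Lattimore 2015, Wu et al. 2016), and our Kolmogorov rate is a continuum version of this effect. Ganzfried and Sandholm (2015) formulate safe exploitation in zero-sum games. Müller et al. (2025) obtain constant loss and square-root regret against adversarial payoffs when the baseline gives positive probability to each of finitely many actions. Without full support, their benchmark is the best action in the support. Hu et al. (2026) study baseline safety with delayed feedback. We assume stationary demand, but require no coverage and compete with every price. The new rates in Table 1 arise when the best price lies outside the robust support.

Our detection time adds a revenue floor to the constrained decision-estimation coefficient (Foster et al. 2023), which descends from the modulus of Donoho and Liu (1991). Our probing routine uses exploration by optimization (Lattimore and György 2021, Foster et al. 2022, Xu and Zeevi 2023). Placing almost all initial weight on a safe alternative is a familiar device from full-feedback learning. For convex classes without a floor, Chen et al. (2024) match upper and lower bounds up to polynomial factors. Sridharan and Yoo (2024) use a related coefficient to learn under unknown constraints. To our knowledge, the two-sided characterization under a max-min guarantee and the rates in Theorem 2 for $\chi^2$, Wasserstein and $L^k$ balls are new.

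## 2. Problem Formulation

The season has $T$ periods. A demand curve $\theta$ gives the probability $\theta(p)$ that a customer buys one unit at price $p\in\mathcal P$. Write $r(p;\theta):=p\,\theta(p)$ and $r^*(\theta):=\sup_{p\in\mathcal P}r(p;\theta)$. The true curve does not change over time and belongs to a known set $\Theta$.

**Assumption 1.** *The price set $\mathcal P\subseteq[0,1]$ is nonempty and closed. The set $\Theta$ is a nonempty convex set of nonincreasing functions from $\mathcal P$ to $[0,1]$, closed in the topology of pointwise convergence.*

Under this assumption $\Theta$ is compact. Events in period $t$ occur in the following order:

1. The firm posts a price $p_t$, which may depend on past observations and on its own randomization.
2. A number $N_t\ge1$ of customers arrive, and each buys independently with probability $\theta(p_t)$.
3. The firm observes their decisions.

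The arrival pattern $\mathbf N=(N_1,\dots,N_T)$ is fixed and unknown. Let $M:=\sum_tN_t$ and $\bar N:=\max_tN_t$.

A *lottery* $q$ is a probability distribution on $\mathcal P$, with revenue $r(q;\theta):=\int r(p;\theta)\,q(dp)$. The static robust value is

$$V:=\sup_q\inf_{\theta\in\Theta}r(q;\theta).$$

It is at least the guarantee of any deterministic price, and $r^*(\theta)\ge V$ for all $\theta\in\Theta$.

**Definition 1.** *For $\beta\in[0,1]$, a policy is $\beta$-robust if $\sum_tN_t\,\mathbb E_\theta[r(p_t;\theta)]\ge(V-\beta)M$ for every $\theta\in\Theta$ and every arrival pattern.*

Since $p_t$ is chosen before $N_t$ is seen, letting $N_t\to\infty$ shows that this is equivalent to

$$\mathbb E_\theta[r(p_t;\theta)]\ge V-\beta\quad\text{for all }t,\ \theta\in\Theta,\text{ and }\mathbf N.\tag{1}$$

Every policy is $1$-robust. The regret of a policy $\pi$ is

$$\operatorname{Reg}(\pi;\mathbf N):=\sup_{\theta\in\Theta}\sum_{t=1}^TN_t\big(r^*(\theta)-\mathbb E_\theta[r(p_t;\theta)]\big).$$

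Let $R^*_\beta(T)$ be its infimum over $\beta$-robust policies at the pattern $N_t\equiv1$. At this pattern, a tolerance of $1/T$ gives up at most one unit of guaranteed revenue over the whole season.

**Remark 1.** A finite set of curves and its convex hull have the same value $V$. Our upper bound therefore also applies to finite sets, through their convex hulls.

## 3. Rising-Floor Learning Framework

In §3.1, we define the detection time and show that it limits every robust policy. In §3.2, we describe how to search for high revenue without breaching a floor. In §3.3, we define the RFL policy and state the characterization. All proofs are in the Electronic Companion.

### 3.1. Detection Time

We measure the information that a lottery provides by a squared Hellinger distance:

$$h(x,y):=1-\sqrt{xy}-\sqrt{(1-x)(1-y)},\qquad H_q(\theta,\theta'):=\int h(\theta(p),\theta'(p))\,q(dp).$$

For $\beta,\Delta\in(0,1]$, define

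$$\mathcal Q(\theta):=\big\{q:r(q;\theta)\ge\max\{V-\beta,\ r^*(\theta)-\Delta\}\big\},\qquad\mathcal A_\Delta(\theta):=\big\{\theta'\in\Theta:r^*(\theta')\ge r^*(\theta)+\Delta\big\}.$$

The first set contains the lotteries that the firm can afford if $\theta$ is true. The second contains the *alternatives*, which offer at least $\Delta$ more revenue than $\theta$.

**Definition 2.** *The detection time $n_\beta(\Delta)\in[0,\infty]$ is given by*

$$\frac1{n_\beta(\Delta)}:=\inf_{\theta\in\Theta}\ \sup_{q\in\mathcal Q(\theta)}\ \inf_{\theta'\in\mathcal A_\Delta(\theta)}H_q(\theta,\theta'),\tag{2}$$

*where an empty infimum is $+\infty$. We also set*

$$\mathcal R_\beta(T):=\sup_{0<\Delta\le1}\Delta\cdot\min\{T,n_\beta(\Delta)\}.$$

The detection time is nonincreasing in both $\beta$ and $\Delta$. It involves only a static problem. The quantity $\mathcal R_\beta(T)$ is the largest product of a revenue opportunity and the time for which that opportunity can stay hidden.

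**Lemma 1.** *Fix an arrival pattern and an integer $t\le M$ with $n_\beta(\Delta)>128\max\{t,\Delta^{-2}\}$. Suppose a policy earns expected revenue at least $(V-\beta)t$ from the first $t$ customers under every $\theta\in\Theta$. Then its regret is at least $3\Delta t/8$.*

### 3.2. Probing Above a Revenue Floor

The lottery in (2) is tailored to a curve that the firm does not know, and it may be unsafe under other curves. The next lemma shows that, for convex sets, such lotteries can be combined into one policy that is safe under all curves.

**Lemma 2 (Probe).** *Let $\mathcal U\subseteq\Theta$ be nonempty, closed and convex. Let $\Delta,\eta\in(0,1]$ and $n\ge1$, and let a floor $f$ and a target $f'$ satisfy $0<f'-f\le1$. Suppose that each $\theta\in\mathcal U$ has a lottery $q$ with*

$$r(q;\theta)\ge f\quad\text{and}\quad H_q(\theta,\theta')\ge1/n\ \text{ for all }\theta'\in\mathcal U\cap\mathcal A_\Delta(\theta).$$

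*Then there is a policy, using only the first customer's decision in each period, such that for all $t\ge1$:*

*(a) $\mathbb E_\theta[r(p_t;\theta)]\ge f-\eta$ for every $\theta\in\mathcal U$;*

*(b) $\mathbb E_\theta[r(p_t;\theta)]\ge f'-\eta-\dfrac{(f'-f)n}{t}\log\dfrac{8n}{\eta\Delta}$ for every $\theta\in\mathcal U$ with $r^*(\theta)\ge f'+2\Delta$.*

The probe keeps weights on a grid of prices and on one extra label that stands for the floor. It never estimates the demand curve, which is why the size of $\mathcal U$ does not appear. The floor label starts with almost all the weight, so the floor is protected at a cost logarithmic in $1/\eta$.

### 3.3. Rising-Floor Learning Policy

The policy runs in stages. At stage $j$ it holds a closed convex set $\mathcal U_j$ and an interval $[l_j,u_j]$ that contains $r^*(\theta)$ for all $\theta\in\mathcal U_j$. Start with $\mathcal U_0=\Theta$ and $[l_0,u_0]=[V,V+1]$. Let $\Lambda:=\lceil\log_2(32T^2/\beta)\rceil$ and

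$$\Delta_j:=\frac{u_j-l_j}{13},\qquad n_j:=\max\{4n_\beta(\Delta_j),\Delta_j^{-2}\},$$

$$f_j:=\max\{V-\beta/2,\ l_j-\Delta_j\},\qquad\eta_j:=\min\{\beta/4,\Delta_j\}.$$

1. If $n_j\ge T$, use for the rest of the season a lottery whose worst-case revenue over $\mathcal U_j$ is at least $l_j-\eta_j$.

2. Otherwise, run $\Lambda$ independent probes one after another, with parameters $(\mathcal U_j,\Delta_j,\eta_j,n_j)$, floor $f_j$ and target $u_j-3\Delta_j$. Each probe lasts $2m_j$ periods, where $m_j:=\lceil11\Lambda n_j\rceil$. Over the last $m_j$ periods of each probe, record the empirical price distribution $\hat q$ and the average revenue $\hat r$ from first customers.

3. If some probe has $\hat r\ge l_j+2\Delta_j$, take the first such probe and set
$$\mathcal U_{j+1}=\{\theta\in\mathcal U_j:r(\hat q;\theta)\ge l_j+\Delta_j\},\qquad[l_{j+1},u_{j+1}]=[l_j+\Delta_j,u_j].$$
Otherwise set
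$$\mathcal U_{j+1}=\{\theta\in\mathcal U_j:r^*(\theta)\le u_j-\Delta_j\},\qquad[l_{j+1},u_{j+1}]=[l_j,u_j-\Delta_j].$$

The policy stops after period $T$. If its set becomes empty, it posts an arbitrary price. The floors $f_j$ never decrease.

**Theorem 1 (Regret of Robust Learning).** *There are universal constants $c,C>0$ such that the following hold under Assumption 1, for all $T\ge1$, $\beta\in(0,1]$ and arrival patterns $\mathbf N$.*

*(a) Every $\beta$-robust policy $\pi$ satisfies*
$$\operatorname{Reg}(\pi;\mathbf N)\ge c\,\mathcal R_\beta(M)-\sqrt M.$$

*(b) The RFL policy is $\beta$-robust and satisfies*
$$\operatorname{Reg}(\pi^{\mathrm{RFL}};\mathbf N)\le C\bar N\big(\mathcal R_\beta(T)+\sqrt T\big)\log^3(2T/\beta).$$

In particular, $R^*_\beta(T)+\sqrt T$ and $\mathcal R_\beta(T)+\sqrt T$ agree up to a factor $O(\log^3(2T/\beta))$ for every convex ambiguity set.

## 4. Cost of Robustness for Standard Ambiguity Sets

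In this section $\mathcal P=[0,1]$. We treat positive tolerances in §4.1 and zero tolerance in §4.2.

### 4.1. Balls Around a Linear Demand Curve

Let $\theta^{\mathrm{lin}}(p):=1-p$, which corresponds to uniform valuations, and fix $\rho\in(0,1/2)$.

- The **$\chi^2$ ball** consists of the curves $\theta(p)=\int_p^1\varphi$, where $\varphi$ is a probability density on $[0,1]$ with $\int_0^1(\varphi-1)^2\le\rho$.
- The **$L^k$ ball**, for $1\le k<\infty$, consists of the demand curves with $\|\theta-\theta^{\mathrm{lin}}\|_k\le\rho$. The case $k=1$ is the **Wasserstein ball**.
- The **Kolmogorov ball** consists of the demand curves with $\sup_p|\theta(p)-\theta^{\mathrm{lin}}(p)|\le\rho$.

All satisfy Assumption 1. Write $R^*_\beta(T)\approx F$ if $cF\le R^*_\beta(T)\le CF\log^4(2T/\beta)$, with positive constants depending only on $\rho$ and $k$.

**Theorem 2 (Trade-off Between Tolerance and Regret).** *For each of these balls, $R^*_1(T)\approx T^{2/3}$. For $\beta\in(0,1]$:*

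*(a) For the $\chi^2$ ball, $R^*_\beta(T)\approx T^{2/3}$.*

*(b) For the Wasserstein ball, $R^*_\beta(T)\approx T^{2/3}+\min\{T^{3/4},1/\beta\}$.*

*(c) For the $L^k$ ball and $\beta\le1/T$, $R^*_\beta(T)\approx T^{1-1/(2k+2)}$.*

*(d) For the Kolmogorov ball, $R^*_\beta(T)\approx T^{2/3}+\min\{T,\sqrt{T/\beta}\}$.*

*The upper bound in (d) holds for every set satisfying Assumption 1. The lower bounds hold even if the guarantee is imposed only on total revenue at the pattern $N_t\equiv1$.*

The exponents have a common explanation. Suppose a curve offers $\Delta$ more than $V$ just outside the robust support. Its surplus under the robust lottery must then be at least of order $\Delta^{3/2}$ in the $\chi^2$ ball and $\Delta^{k+1}$ in the $L^k$ ball. In the Kolmogorov ball the surplus can be zero. Detecting a surplus $s$ takes about $s^{-2}$ customers, which gives detection times $\Delta^{-3}$, $\Delta^{-2k-2}$ and $\infty$. The first equals the time needed without any guarantee.

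### 4.2. Keeping the Guarantee Exactly

For $\mu\in(0,1)$, the *mean set* consists of the demand curves with $\int_0^1\theta\ge\mu$. It describes a firm that knows a lower bound on the mean valuation.

**Theorem 3 (Zero Tolerance).**

*(a) For each ball in §4.1, $R^*_0(T)\ge cT$, where $c>0$ depends only on the ball.*

*(b) For the mean set, $cT^{2/3}\le R^*_1(T)\le R^*_0(T)\le CT^{2/3}\log^{1/3}(2T)$, where $c,C>0$ depend only on $\mu$. The policy that attains the upper bound earns at least as much as the static robust lottery, in expectation, in every period and under every demand curve.*

Part (a) shows that Theorem 2 needs a positive tolerance, although a polynomially small one is enough. Part (b) shows that repeating the classical robust lottery for the mean set is a dominated policy.

## 5. Conclusion

For convex ambiguity sets and bounded period volumes, a static detection time determines how quickly a firm can learn without giving up its robust guarantee, up to logarithms and a square-root term. The choice of ambiguity set matters. Around linear demand and with tolerance $1/T$, the guarantee leaves the regret exponent unchanged for a $\chi^2$ ball, raises it to $3/4$ for a Wasserstein ball, and prevents learning for a Kolmogorov ball. Three questions remain open: the optimal regret when period volumes are very large, efficient computation of the probe, and guarantees on quantiles of revenue.

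## Electronic Companion

We first record a minimax theorem and some standard inequalities, and then give the proofs in order.

**Theorem EC.1 (special case of Fan 1953).** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_Y\max_XF=\max_X\inf_YF$.*

With $\mathrm{KL}$ denoting relative entropy between Bernoulli laws,

$$\frac{(x-y)^2}2\le h(x,y)\le\min\Big\{\mathrm{KL}(x\|y),\ \frac{(x-y)^2}{2x(1-x)}\Big\}.\tag{EC.1}$$

Also, two laws with Hellinger affinity $\sum\sqrt{PP'}\ge1-a$ are within $\sqrt{2a}$ in total variation.

### Proof of Lemma 1

Let $p_{(i)}$ be the price faced by customer $i$, and put $x:=1/(128\max\{t,\Delta^{-2}\})$. Choose $\theta$ at which the supremum in (2) is below $x$. Let $\bar q$ be the average of the laws of $p_{(1)},\dots,p_{(t)}$ under $\theta$.

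If $r(\bar q;\theta)<r^*(\theta)-\Delta$, the regret exceeds $\Delta t$ and we are done. Otherwise $\bar q\in\mathcal Q(\theta)$, so some $\theta'\in\mathcal A_\Delta(\theta)$ has $H_{\bar q}(\theta,\theta')<x$. Put
$$h_i:=h\big(\theta(p_{(i)}),\theta'(p_{(i)})\big),\qquad\mathcal E:=\Big\{\sum_{i\le t}h_i\le4tx\Big\}.$$
Markov's inequality gives $\mathbb P_\theta(\mathcal E)\ge3/4$.

Fix the policy's randomization, so that $h_i$ is determined by the decisions of earlier customers. Stop observing just before the first customer at whom the running sum of the $h_i$ would exceed $4tx$. The stopped record determines whether $\mathcal E$ occurs.

From any history with remaining allowance $a$, the laws of the rest of this record under $\theta$ and $\theta'$ have affinity at least $1-a$. This follows by backward induction, since $(1-h)(1-(a-h))\ge1-a$ for $0\le h\le a$. The two laws of the full stopped record are thus within $\sqrt{8tx}\le1/4$ in total variation. Averaging over the randomization gives $\mathbb P_{\theta'}(\mathcal E)\ge1/2$.

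On $\mathcal E$, (EC.1) and the Cauchy–Schwarz inequality give
$$\sum_{i\le t}|r(p_{(i)};\theta')-r(p_{(i)};\theta)|\le t\sqrt{8x}\le\Delta t/4.$$
Since $r(p_{(i)};\theta)\le r^*(\theta')-\Delta$, the loss under $\theta'$ is at least $3\Delta t/4$ on $\mathcal E$. It is nonnegative elsewhere. ∎

### Proof of Lemma 2

*Labels.* Cover $[0,1]$ by at most $2/\Delta$ closed intervals of length $\Delta$. Let $\mathcal G$ contain the smallest feasible price in each interval that meets $\mathcal P$. Monotonicity of demand gives $\max_{b\in\mathcal G}r(b;\theta)\ge r^*(\theta)-\Delta$.

The labels are the prices $b\in\mathcal G$ and an extra symbol $\circ$. Define
$$\mathcal U_\circ:=\mathcal U,\quad f_\circ:=f,\qquad\mathcal U_b:=\{\theta\in\mathcal U:r(b;\theta)\ge f'+\Delta\},\quad f_b:=f'.$$
These sets are compact and convex. Each curve in part (b) belongs to some $\mathcal U_b$. Put $\gamma:=(f'-f)n$.

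*One step.* Let $w$ be a positive probability vector on the labels. An action $a$ consists of a price $p$ and a positive probability vector $w^+(\cdot\mid y)$ for each purchase outcome $y\in\{0,1\}$. Define
$$F(a;z,\theta):=f_z-r(p;\theta)-\gamma\,\mathbb E_{y\sim\mathrm{Bernoulli}(\theta(p))}\Big[\log\frac{w^+(z\mid y)}{w(z)}\Big].$$
We claim that some finitely supported distribution over actions satisfies
$$\mathbb E_a[F(a;z,\theta)]\le\eta/2\quad\text{for all labels }z\text{ and all }\theta\in\mathcal U_z.\tag{EC.2}$$

Let $X$ be the set of arrays $(\lambda_z,\lambda_z\theta^z)_z$, where $\lambda$ is a probability vector on the labels with nonempty $\mathcal U_z$, and $\theta^z\in\mathcal U_z$. This set is compact and convex, and $\sum_z\lambda_zF(a;z,\theta^z)$ is affine and continuous on it. By Theorem EC.1, it suffices to show that the infimum of this sum over actions is nonpositive at each point of $X$.

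Let $\bar\theta:=\sum_z\lambda_z\theta^z$, which lies in $\mathcal U$ by convexity. Given $p$, let $\lambda(\cdot\mid y)$ be the posterior on labels, and choose $w^+=(1-\epsilon)\lambda(\cdot\mid y)+\epsilon w$. The $\lambda$-average of the expected logarithms is then at least
$$\log(1-\epsilon)+\mathrm{KL}(\lambda\|w)+\sum_z\lambda_z\mathrm{KL}\big(\theta^z(p)\|\bar\theta(p)\big).$$
Letting $\epsilon\to0$ and using (EC.1), the infimum over actions is at most the infimum over $p$ of
$$f+(1-\lambda_\circ)(f'-f)-r(p;\bar\theta)-\gamma\sum_{b\in\mathcal G}\lambda_b\,h\big(\bar\theta(p),\theta^b(p)\big).\tag{EC.3}$$

If $r^*(\bar\theta)>f'$, a price with $r(p;\bar\theta)\ge f'$ makes (EC.3) nonpositive. Otherwise every $\theta^b$ lies in $\mathcal A_\Delta(\bar\theta)$. Average (EC.3) over the lottery that the hypothesis provides for $\bar\theta$. The result is at most $(1-\lambda_\circ)(f'-f-\gamma/n)=0$. This proves (EC.2).

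*Iteration.* Put $\alpha:=\eta/(4n)$, $w_1(\circ):=1-\alpha$ and $w_1(b):=\alpha/|\mathcal G|$. In round $s$, draw an action from the distribution in (EC.2) for $w_s$. Post its price $\tilde p_s$, observe $y_s$, and set $w_{s+1}=w^+(\cdot\mid y_s)$. The logarithms telescope and $w_{t+1}(z)\le1$. Hence, for $\theta\in\mathcal U_z$,
$$\frac1t\sum_{s\le t}\mathbb E_\theta[r(\tilde p_s;\theta)]\ge f_z-\frac\eta2-\frac\gamma t\log\frac1{w_1(z)}.\tag{EC.4}$$
Here $\gamma\log(1/w_1(\circ))\le2n\alpha=\eta/2$ and $1/w_1(b)\le8n/(\eta\Delta)$.

*Random clock.* We convert these averages into bounds for each period by a variant of online-to-batch randomization. Draw $\xi$ uniformly from $(0,1]$, independently of everything else. In period $t$, post $p_t:=\tilde p_{\lceil\xi t\rceil}$.

The index $\lceil\xi t\rceil$ starts at one and increases by zero or one each period. When an index is first used, the first customer's decision supplies its observation. Otherwise the previous price is repeated and the probe ignores the sales. The policy is therefore implementable, and the sequence $(\tilde p_s)$ can be taken independent of $\xi$.

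Since $\lceil\xi t\rceil$ is uniform on $\{1,\dots,t\}$, the expectation $\mathbb E_\theta[r(p_t;\theta)]$ equals the left side of (EC.4). Both claims follow. ∎

### Proof of Theorem 1

**(a)** Fix $\Delta$ and write $n=n_\beta(\Delta)$. If $n\le256\Delta^{-2}$, then $\Delta\min\{M,n\}\le\Delta\sqrt{Mn}\le16\sqrt M$.

Otherwise take $t=\min\{M,\lfloor n/256\rfloor\}$, so that $t\ge\min\{M,n\}/512$. By (1), Lemma 1 applies and gives regret at least $3\Delta\min\{M,n\}/4096$. Both cases yield the claim with $c=1/1400$.

**(b)** *The policy is well defined.* Both updates preserve closedness, convexity and the bounds $l_j\le r^*(\cdot)\le u_j$ on $\mathcal U_j$. Also $l_j\ge V$ and $\Delta_j=(12/13)^j/13$. Thus $n_j$ and the stage lengths are deterministic, and there are $O(\Lambda)$ stages. The lottery in Step 1 exists by Theorem EC.1, because $\min_{\mathcal U_j}r^*\ge l_j$.

To check the hypothesis of Lemma 2, take $\theta\in\mathcal U_j$ and $q\in\mathcal Q(\theta)$ with $\Delta=\Delta_j$. Use $q$ with probability $1/3$, and otherwise use a price within $\eta_j$ of optimal for $\theta$. This mixture earns at least
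$$\max\{V-\beta/2,\ r^*(\theta)-\Delta_j\}\ge f_j,$$
and it retains a third of each $H_q$. Since $n_j>3n_\beta(\Delta_j)$, a suitable $q$ gives information at least $1/n_j$ against every alternative. Finally, the target exceeds the floor by an amount between $10\Delta_j$ and $11\Delta_j<1$.

*The true curve survives.* Consider a stage with $n_j<T$. Condition on the past, suppose $\theta\in\mathcal U_j$, and drop the index $j$. We have $\Delta^{-2}<T$ and $\eta\ge\beta\Delta/4$, so $\log(8n/(\eta\Delta))\le\Lambda$.

Suppose $r^*(\theta)\ge u-\Delta$. By Lemma 2(b), each of the last $m$ periods of a probe has expected revenue at least $u-5\Delta$. The variable $u-r(\hat q;\theta)$ is nonnegative, so Markov's inequality gives
$$r(\hat q;\theta)\ge u-10\Delta=l+3\Delta$$
with probability at least $1/2$. Some probe achieves this with probability at least $1-2^{-\Lambda}$.

Whatever the value of $r^*(\theta)$, the Azuma–Hoeffding inequality gives $|\hat r-r(\hat q;\theta)|\le\Delta$ for all probes, except with probability $2\Lambda e^{-2m\Delta^2}\le2^{-\Lambda}$.

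Exclude these two failure events. If some probe has $\hat r\ge l+2\Delta$, then $r(\hat q;\theta)\ge l+\Delta$. If none does, then $r^*(\theta)<u-\Delta$. In both cases $\theta$ survives the update. At most $T$ stages are completed, so $\theta$ is ever discarded with probability at most $2^{1-\Lambda}T\le\beta/(16T)$.

*Revenue and regret.* Given a past with $\theta\in\mathcal U_j$, each period of stage $j$ has expected revenue at least $f_j-\eta_j$, by Lemma 2(a) or Step 1. This is at least $V-3\beta/4$, and also at least $r^*(\theta)-15\Delta_j$. Allowing for the failure probability proves (1), and bounds the expected loss per customer in stage $j$ by $15\Delta_j+1/T$.

Stage $j$ lasts at most $\min\{T,24\Lambda^2n_j\}$ periods, and
$$\Delta_j\min\{T,n_j\}\le4\mathcal R_\beta(T)+\sqrt T.$$
Summing over the $O(\Lambda)$ stages and using $N_t\le\bar N$ completes the proof. ∎

### Proof of Theorem 2

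Constants may depend on $\rho$ and $k$. Since $n_\beta$ is nonincreasing, it suffices to consider $\Delta$ below a small constant. Put $L:=\log(e/\Delta)$. We prove the following bounds.

| Set | Lower bound on $n_\beta(\Delta)$ | Upper bound on $n_\beta(\Delta)$ |
|---|---|---|
| Every ball | $c\Delta^{-3}$ | $C(\Delta^{-3}+\beta^{-1}\Delta^{-2})$ |
| Kolmogorov | $c\beta^{-1}\Delta^{-2}$ | as in the first row |
| $L^k$ | $c(\Delta^{2k+2}+\beta\Delta)^{-1}$ | $C\Delta^{-2k-2}$ |
| Wasserstein | as for $L^1$ | $CL\big[\Delta^{-3}+(\Delta^4+\beta\Delta)^{-1}\big]$ |
| $\chi^2$ | as in the first row | $C\Delta^{-3}$ |

The regret upper bounds then follow from Theorem 1(b). Values $\Delta\le1/T$ contribute at most one to $\mathcal R_\beta(T)$, and $L=O(\log2T)$ for the others.

The regret lower bounds follow from Lemma 1 with $t=T$. Take $\Delta$ to be a small constant multiple of $T^{-1/3}$ for every ball, of $\min\{T^{-1/4},1/(\beta T)\}$ for (b), of $T^{-1/(2k+2)}$ for (c), and of $\min\{1,(\beta T)^{-1/2}\}$ for (d). In each case, the first row of the table gives $n_\beta(\Delta)>128\Delta^{-2}$.

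**Step 1: A bound for every set.** Fix $\theta\in\Theta$ and define
$$g(p):=r^*(\theta)-r(p;\theta),\qquad s:=r^*(\theta)-V,\qquad B:=\min\{\Delta,s+\beta\}.$$
Then $\mathcal Q(\theta)=\{q:\int g\,dq\le B\}$.

Call a nonnegative measure $\nu$ *affordable* if its mass is at most $C$ and $\int g\,d\nu\le CB$. We can complete $\nu/(2C)$ to a member $q$ of $\mathcal Q(\theta)$ by placing the remaining mass on a price with $g\le B/2$. Writing $\delta:=\theta'-\theta$, (EC.1) gives $H_q(\theta,\theta')\ge c\int\delta^2d\nu$. A sum of boundedly many affordable measures is affordable. We may therefore use several of them, and let the choice among them depend on the alternative.

For $\theta'\in\mathcal A_\Delta(\theta)$, choose $b$ with $r(b;\theta')\ge r^*(\theta)+3\Delta/4$. Then $I:=[b-\Delta/4,b]\subseteq[0,1]$, and monotonicity gives
$$r(p;\theta')\ge r^*(\theta)+\Delta/2,\quad\text{and hence}\quad\delta(p)\ge g(p)+\Delta/2,\tag{EC.5}$$
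for $p\in I$. The inverse-gap measure $\nu_1(dp):=B\,dp/(g(p)+\Delta)$, in the style of Abe and Long (1999), is affordable. By (EC.5),
$$\int\delta^2d\nu_1\ge B\Delta^2/16.\tag{EC.6}$$

This proves the upper bound in the first row for every $\Theta$. It also gives information $c\Delta^3$ whenever $s\ge\Delta$. In the remaining upper bounds we therefore assume $s<\Delta$, so that $B\ge s$.

**Step 2: Tent perturbations.** Suppose $\theta(p)=v/p$ on a fixed interval $J\subset(0,1)$, where $\theta$ is bounded away from $0$ and $1$. Suppose also that $v\ge v_0$ for a constant $v_0>0$, and that $r^*(\theta)\le v+\Delta$.

Add to $\theta$ a tent function supported in $J$, with slopes $\pm v_0$ and height $2\Delta/\min J$. The result is nonincreasing and has optimal revenue at least $r^*(\theta)+\Delta$. There are $c/\Delta$ such tents with disjoint supports. If all the perturbed curves lie in $\Theta$, then for each lottery $q$ one of them satisfies
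$$H_q(\theta,\theta')\le C\Delta^3q(J).\tag{EC.7}$$

Take $\theta=\min\{1-p,v/p\}$ with $v<1/4$ close to $1/4$. Its distance from $\theta^{\mathrm{lin}}$ is strictly less than the radius of the ball. A tent has supremum $O(\Delta)$, and its derivative has $L^2$ norm $O(\sqrt\Delta)$, so the perturbed curves stay in the ball. This proves $n_\beta(\Delta)\ge c\Delta^{-3}$.

In the Kolmogorov ball, the lowest curve is $\underline\theta=(1-\rho-p)_+$. Its unique optimal price is $p_0=(1-\rho)/2$, and $V=p_0^2$. Choose a closed interval $J$ near $p_0$ on which $p\,\underline\theta(p)<V<p(1-p)$, and take
$$\theta=\max\big\{\underline\theta,\ \min\{1-p,(V-\Delta)/p\}\big\}.$$
Then $r^*(\theta)=V$, revenue equals $V-\Delta$ on $J$, and the tents fit inside the ball. Every $q\in\mathcal Q(\theta)$ has $q(J)\le\beta/\Delta$. Now (EC.7) proves the second row.

**Step 3: The $L^k$ ball.** Let $\phi(v):=\int_0^1(1-p-v/p)_+^k\,dp$, and let $V\in(0,1/4)$ solve $\phi(V)=\rho^k$. Define
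$$\underline\theta:=\min\{1-p,V/p\},\qquad A=[a_1,a_2]:=\{p:p(1-p)\ge V\},\qquad e:=\theta^{\mathrm{lin}}-\underline\theta.$$
Let $q_0$ have density proportional to $e(p)^{k-1}/p$ on $A$, and put $\sigma(\theta):=r(q_0;\theta)-V$.

On $A$, convexity gives $|\theta-\theta^{\mathrm{lin}}|^k\ge e^k-ke^{k-1}(\theta-\underline\theta)$. Integrating and using $\int_Ae^k=\rho^k$, we obtain a constant $Z>0$ with
$$\int_{A^c}|\theta-\theta^{\mathrm{lin}}|^k\le Z\sigma(\theta)\quad\text{for all }\theta\in\Theta.\tag{EC.8}$$
Thus $q_0$ guarantees $V$. Since $r^*(\underline\theta)=V$, this number is the robust value. Moreover $0\le\sigma(\theta)\le s$, so $q_0$ is affordable. Off $A$,
$$(a_2-a_1)\operatorname{dist}(p,A)\le V-p(1-p)\le\operatorname{dist}(p,A).\tag{EC.9}$$

*Lower bound.* Take $\theta=\underline\theta$, $b=a_1-\Delta$, and
$$\theta'(p):=\max\Big\{\min\Big\{1-p,\frac{V+\kappa\Delta^{k+1}}p\Big\},\ \frac{V+\Delta}b\mathbf 1\{p\le b\}\Big\}.\tag{EC.10}$$
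By (EC.9), the second term creates a bump of height and width $O(\Delta)$ to the left of $b$. This adds $O(\Delta^{k+1})$ to $\|\theta'-\theta^{\mathrm{lin}}\|_k^k$. Since $\phi'\le-c$ near $V$, a large constant $\kappa$ ensures $\theta'\in\Theta$. Also $r(b;\theta')=V+\Delta$.

The curves differ by $O(\Delta^{k+1})$ on $A$, by $O(\Delta)$ on the bump, and nowhere else. On the bump $g\ge c\Delta$, so any $q\in\mathcal Q(\theta)$ gives it mass at most $C\beta/\Delta$. By (EC.1), $H_q(\theta,\theta')\le C(\Delta^{2k+2}+\beta\Delta)$.

*Upper bound.* Take any $\theta$ and $\theta'$ as in Step 1. Suppose first that at least half of $I$ lies in $A$. Since $e(p)\ge c\operatorname{dist}(p,A^c)$ on $A$, we have $q_0(I)\ge c\Delta^k$, and so
$$\int\delta^2dq_0\ge c\Delta^{k+2}.\tag{EC.11}$$

Otherwise $I\setminus A$ is an interval of length at least $\Delta/8$. Let $b'$ be its midpoint. Define $x(p):=\operatorname{dist}(p,A)+\Delta$ and $y:=x(b')$, so that $\operatorname{dist}(b',A)\ge y/17$. By (EC.5) and (EC.9),
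$$\theta'(b')-\theta^{\mathrm{lin}}(b')\ge2c_1y,\qquad c_1:=\tfrac12\min\{1/17,a_2-a_1\}.$$
The left side is at most $b'$, so $J:=[b'-c_1y,b']$ lies in $[0,1]\setminus A$. Monotonicity gives $\theta'-\theta^{\mathrm{lin}}\ge c_1y$ on $J$. By (EC.8), $Z\sigma(\theta')\ge(c_1y)^{k+1}$. There are two cases.

(i) If $Zs\ge(c_1y)^{k+1}/2$, then (EC.6) gives information $c\Delta^{k+3}$.

(ii) Otherwise $\int p\,\delta\,dq_0=\sigma(\theta')-\sigma(\theta)\ge cy^{k+1}$, and so $\int\delta^2dq_0\ge c\Delta^{2k+2}$.

Since $k\ge1$, each of these bounds and (EC.11) is at least $c\Delta^{2k+2}$.

**Step 4: The Wasserstein ball.** Let $k=1$. By monotonicity in $\beta$, it suffices to assume $\beta\le\Delta^2$ and obtain information $c(\Delta^4+\beta\Delta)/L$. Then $B\ge\max\{s,\beta\}$, and (EC.11) is already sufficient in its case. For the other cases, define measures on $A^c$ by
$$\nu_2(dp):=\frac{s\,dp}{L\,x(p)(g(p)+\Delta)},\qquad\nu_3(dp):=\frac{\beta\,dp}{L\,x(p)^2}.$$

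Both have bounded mass, and $\int g\,d\nu_2\le2s$ because $\int_{A^c}dp/x\le2L$. By (EC.9), $g\le x+|\theta-\theta^{\mathrm{lin}}|$ off $A$. Then (EC.8) gives $\int g\,d\nu_3\le2\beta+\beta\Delta^{-2}Zs\le CB$. So both measures are affordable. Note that $x\le2y$ on $I\setminus A$ and on $J$.

In case (i), $s\ge cy^2$, and (EC.5) gives
$$\int\delta^2d\nu_2\ge\frac{cs\Delta^2}{Ly}\ge\frac{c\Delta^3}L.$$

In case (ii), (EC.8) gives $\int_J\delta\ge(c_1y)^2-Zs\ge(c_1y)^2/2$. By Cauchy–Schwarz, $\int_J\delta^2\ge cy^3$. Hence $\int\delta^2d\nu_3\ge c\beta y/L\ge c\beta\Delta/L$. Adding the information $c\Delta^4$ from $q_0$ completes this step.

**Step 5: The $\chi^2$ ball.** A dot denotes differentiation in $p$. The constraint is $\int\dot\theta^2\le1+\rho$. Let $V\in(0,1/4)$ solve $1/(6V)+16V^2/3=1+\rho$, put $A:=[2V,1/2]$, and define
$$\underline\theta(p):=\begin{cases}1-p/(4V),&p\le2V,\\ V/p,&p\in A,\\ 4V(1-p),&p\ge1/2.\end{cases}$$
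This curve is continuously differentiable and meets the constraint with equality.

The function $\Gamma(p):=V-r(p;\underline\theta)$ equals $(p-2V)^2/(4V)$ to the left of $A$, zero on $A$, and $4V(p-1/2)^2$ to its right. Thus $\Gamma\ge c\operatorname{dist}(\cdot,A)^2$ and $|\dot\Gamma|\le C\operatorname{dist}(\cdot,A)$.

Let $q_0$ have density proportional to $p^{-4}$ on $A$, and again put $\sigma(\theta):=r(q_0;\theta)-V$. For $\theta\in\Theta$, the difference $\theta-\underline\theta$ vanishes at $0$ and $1$. Expanding the constraint and integrating by parts gives
$$\int(\dot\theta-\dot{\underline\theta})^2\le2\int(\theta-\underline\theta)\,\ddot{\underline\theta}=4V\int_A\frac{r(p;\theta)-V}{p^4}\,dp=Z\sigma(\theta)\tag{EC.12}$$
for a constant $Z>0$. As before, $V$ is the robust value and $q_0$ is affordable.

Take $\theta,\theta'$ and $b$ as in Step 1, and a constant $\epsilon\le1$ to be chosen. If $\int\delta^2dq_0>\epsilon^2\Delta^3$, we are done. Otherwise
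$$\sigma(\theta')\le S:=s+\epsilon\Delta^{3/2}\le2\Delta,\qquad\int\delta^2dq_0\le S^2.$$
Put $\psi:=\theta'-\underline\theta$ and $d:=\operatorname{dist}(b,A)$. By (EC.12),
$$|\psi(p)-\psi(p')|\le\sqrt{ZS|p-p'|},\qquad|\psi|\le\sqrt{ZS}.\tag{EC.13}$$

Choose a subinterval of $A$ of length $S^{1/3}$ containing the point of $A$ nearest to $b$. The density of $q_0$ is bounded below, so some $p$ in this subinterval has $\delta(p)\le CS^{5/6}$. Also $\theta-\underline\theta\le s/(2V)$ on $A$. Hence $\psi(p)\le CS^{2/3}$, and (EC.13) gives
$$\tfrac34\Delta+cd^2\le r(b;\theta')-V+\Gamma(b)=b\,\psi(b)\le CS^{2/3}+C\sqrt{Sd}.$$
Young's inequality bounds the last term by $cd^2/2+CS^{2/3}$. Therefore
$$\Delta+d^2\le C_1S^{2/3},\tag{EC.14}$$
where $C_1\ge1$ does not depend on $\epsilon$. Choose $\epsilon=C_1^{-3/2}/2$. Then $\epsilon\Delta^{3/2}\le S/2$, and so $B\ge s\ge S/2$.

Let $\omega:=c_2\Delta^2/S$ for a small constant $c_2$. By (EC.14), both $\omega^2$ and $d\omega$ are at most $Cc_2\Delta$. Also $\sqrt{S\omega}=\sqrt{c_2}\,\Delta$. Since $r(p;\theta')=V-\Gamma(p)+p\,\psi(p)$, (EC.13) shows that for $|p-b|\le\omega$,
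$$|r(p;\theta')-r(b;\theta')|\le C(d+\omega)\omega+C\sqrt{S\omega}\le\Delta/4.$$
Thus (EC.5) holds on an interval of length at least $\omega$. It follows that $\int\delta^2d\nu_1\ge\omega B\Delta/4\ge c\Delta^3$. ∎

### Proof of Theorem 3

**(a)** In each ball, the curve $\underline\theta$ constructed above has $r^*(\underline\theta)=V$. Let $A$ be its set of optimal prices. A $0$-robust policy posts only prices in $A$ under $\underline\theta$, almost surely. Since $0<\underline\theta<1$ on $A$, every finite sequence of purchase outcomes at these prices has positive probability under $\underline\theta$. By induction on $t$, the policy stays in $A$ under every curve.

It remains to find a curve in the ball for which $\sup_Ar<r^*$.

- For the $L^k$ ball, use (EC.10) with a fixed $\Delta$ so small that $\kappa\Delta^{k+1}<\Delta$.
- For the Kolmogorov ball, use $\theta^{\mathrm{lin}}$, since $A=\{p_0\}$ and $p_0\ne1/2$.
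- For the $\chi^2$ ball, use $(1-p)(1+\epsilon p)$ with small $\epsilon>0$. Its revenue increases on $[0,1/2]$ and has positive derivative at $1/2$.

**(b)** Let $V\in(0,1)$ solve $V(1+\log(1/V))=\mu$, and let $q_0$ have density $1/(p\log(1/V))$ on $[V,1]$. On the mean set,
$$r(q_0;\theta)=\frac{\int_V^1\theta}{\log(1/V)}\ge\frac{\mu-V}{\log(1/V)}=V.$$
The curve $\min\{1,V/p\}$ lies in the set and has optimal revenue $V$, so $V$ is the robust value. Adding tents to this curve keeps it in the set. The lower bound follows from (EC.7) and Lemma 1.

For the upper bound, split $[V,1]$ into $K$ intervals of equal $q_0$-mass. Each has length at most $\log(1/V)/K$. Arm $i$ draws a price from $q_0$ conditioned on interval $i$, and returns a Bernoulli reward whose parameter is the first customer's payment. Let $\bar r_i$ be its mean, so that $\frac1K\sum_i\bar r_i=r(q_0;\theta)$.

On the mean set,
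$$\max_i\bar r_i\ge r^*(\theta)-2\log(1/V)/K.$$
Indeed, a price in interval $i\ge2$ can be replaced by interval $i-1$, by monotonicity. Any lower price earns at most $V+\log(1/V)/K$, while $\max_i\bar r_i\ge V$.

Run an upper-confidence-bound rule (Auer et al. 2002). After $m\ge1$ pulls, an arm's index is its sample mean plus $\sqrt{2\log(2T)/m}$. Unpulled arms have infinite index. Ties are broken by a uniformly random priority order drawn once. By Hoeffding's inequality, all these confidence bounds hold except with probability $O(T^{-2})$, for $K\le T$. When they hold, an arm chosen after $m\ge1$ pulls is within $2\sqrt{2\log(2T)/m}$ of the best. The regret to the best arm over $t\le T$ rounds is therefore $O(\sqrt{Kt\log2T})$.

Let $T_i(t)$ count the pulls of arm $i$. We compare these counts by a running-minimum argument in the manner of Weber (1992). Fix the reward sequences and the priorities, and order (index, priority) pairs lexicographically. Give the $m$-th pull of an arm a key equal to the smallest pair that the arm holds at its first $m$ pulls.

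Pulls occur in nonincreasing order of keys. To see this, suppose one pull precedes a pull of another arm. When the first arm was chosen while holding its key, the second arm held a smaller pair, and that pair is at least the second pull's key. Hence $T_i(t)$ is nondecreasing in the rewards of arm $i$ and nonincreasing in those of other arms.

If $\bar r_i\ge\bar r_j$, a monotone coupling shows that exchanging these two means cannot increase $\mathbb E[T_i(t)]$. By symmetry, the exchange turns it into $\mathbb E[T_j(t)]$. Thus $\mathbb E[T_i(t)]\ge\mathbb E[T_j(t)]$. Chebyshev's sum inequality gives
$$\sum_i\bar r_i\,\mathbb E[T_i(t)]\ge t\,r(q_0;\theta)$$
for every $t\le T$ and every demand curve.

Now apply the random clock from the proof of Lemma 2. Period $t$ earns at least $r(q_0;\theta)$ in expectation, so the policy is $0$-robust. On the mean set, its expected loss in period $t$ is $O(\sqrt{K\log(2T)/t}+1/K)$. Summing over $t$ with $K=\lceil(T/\log2T)^{1/3}\rceil$ proves the upper bound for $T\ge2$. For $T=1$, use $q_0$. ∎
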